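# Eliminating Maximization Bias with Sequential Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based reinforcement learning relies on estimates of the maximum expected value (MEV) of $M$ random variables. No estimator with a fixed sample size is unbiased for this quantity. We determine what it costs to remove the bias by sampling sequentially. We construct an estimator based on two-sample tests that is exactly unbiased and has variance at most $V$ for all distributions with variances at most $\sigma^2$. If the gaps $\Delta_i$ to the best mean are at most $\sigma$, its expected sample size is at most a universal constant times
$$\frac{\sigma^2}{V}+\sigma^2\sum_{i\ne i^*}\frac{\log(V/\Delta_i^2)}{V-\Delta_i^2}.$$
On every Gaussian instance, every estimator with the same guarantees needs this many observations, up to a constant. For two Gaussian variables we also find the sharp constant as the gap vanishes. It equals $\sqrt{2/(\pi e)}$ and is approached by a repeated two-sample test at the level $\Phi(-1)\approx0.159$. Finally, we obtain exactly unbiased estimates of optimal action-values at the minimax sample size, up to logarithmic factors.

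*Keywords:* maximum expected value, two-sample testing, sequential estimation, estimation bias, reinforcement learning

## 1. Introduction

The maximum of several sample means overestimates the largest expectation. For Gaussian variables, no other function of a sample of fixed size is unbiased either (Blumenthal and Cohen, 1968). The problem is central to reinforcement learning (RL), because each $Q$-Learning target contains an estimate of a maximum expected value (MEV).

Several estimators reduce the bias or change its sign. Among them are the Double Estimator (van Hasselt, 2010), the Weighted Estimator (D'Eramo et al., 2016), and the MaxMin Estimator (Lan et al., 2020). Waltz and Okhrin (2022) proposed the $T$-Estimator, which averages the means that a two-sample test cannot separate from the largest one. They aim at unbiased action-values, and they require that a smaller bias not be bought with a much larger variance bound. These two demands can only be met in full if the sample size is random. This raises the question of how many observations they take.

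We answer this question for any number of variables, instance by instance. We use two-sample tests to decide when to draw more data and when to revise the estimate. The resulting Sequential Testing Estimator (STE) is exactly unbiased and obeys a prescribed variance bound $V$, assuming only bounded variances. A variable with gap $\Delta\le\sigma$ costs about $\sigma^2$ divided by the logarithmic mean of $V$ and $\Delta^2$, and we prove that this cannot be improved. A near-tie therefore costs $(\sigma^2/V)\log(V/\Delta^2)$ observations. Finding out which variable is better costs order $\sigma^2/\Delta^2$, and standard multilevel debiasing pays the square of our logarithm.

For two Gaussian variables we determine the leading constant. The estimator that approaches it keeps sampling only while the two-sample statistic exceeds one in absolute value. The significance level, a free hyperparameter of the $T$-Estimator, thus receives an asymptotically optimal value in the sequential problem.

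Section 2 defines the problem and reviews the available estimators. Section 3 introduces the STE, and Section 4 gives the lower bounds and the sharp constant. Section 5 treats Markov decision processes. Section 6 covers further literature, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Estimating the Maximum Expected Value Sequentially

### 2.1. Problem Definition

Let $X_1,\dots,X_M$, $M\ge2$, have means $\mu_i$ and variances at most a known $\sigma^2$. Fix an index $i^*$ with $\mu_{i^*}=\mu_*=\max_i\mu_i$, and define the gaps $\Delta_i=\mu_*-\mu_i$.

A *sequential estimator* repeatedly chooses a variable and receives a new independent draw of it. Its choices may depend on past draws and on its own random numbers. It must stop almost surely, and it then reports $\hat\mu_*$. We write $N_i$ for the number of draws of $X_i$, and $N=\sum_iN_i$.

A *$(b,V)$-estimator* on a class of instances has absolute bias at most $b$ and variance at most $V$ on each instance of the class. We assume $V>0$ and $0\le b\le\sqrt V\le\sigma$. The main case is $b=0$. The *Gaussian class* consists of all instances with $X_i\sim\mathcal N(\mu_i,\sigma^2)$. Our bounds involve
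$$\Psi(V,\Delta)=\int_0^\infty\frac{du}{(u+V)(u+\Delta^2)}=\frac{\log(V/\Delta^2)}{V-\Delta^2},$$
which decreases in both arguments, with $\Psi(V,0)=\infty$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\mathcal I(\cdot)$ is the indicator function.

### 2.2. Estimators with a Fixed Sample Size

The Double Estimator selects an index $I$ on one part of the data and evaluates it on another. Its bias is $-\operatorname E\Delta_I$. The $T$-Estimator compares each sample mean with the largest one and retains it if the standardized difference is at least $\Phi^{-1}(\alpha)$, where $\Phi$ is the standard Gaussian cdf. Neither is unbiased. With a fixed Gaussian sample, the expectation of any estimator is smooth in the means, whereas $\mu_*$ has a kink at each tie.

### 2.3. Randomized Multilevel Estimators

A convergent sequence of biased estimates can be debiased by truncating its telescoping series at random (McLeish, 2011; Rhee and Glynn, 2015). We use the following form of this known device.

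**Lemma 1.** *Let $R_0,R_1,\dots$ be measurable with respect to a $\sigma$-field, given which the errors $\xi_{-1},\xi_0,\dots$ are independent and centered. Let $K<\infty$ be independent of all these, with $p_m=\mathbb P(K\ge m)>0$ and $p_0=1$. Put*
$$\hat\mu_*=\mu_*-R_0+\xi_{-1}+\sum_{m=0}^K\frac{R_m-R_{m+1}+\xi_m}{p_m},\qquad v=\operatorname E\xi_{-1}^2+\sum_{m\ge0}\frac{\operatorname ER_m^2+\operatorname E\xi_m^2}{p_m}.$$
*If $v<\infty$, then $\hat\mu_*$ is unbiased with variance at most $v$. If the sum is also cut off at $m_1$, the bias is $-\operatorname ER_{m_1+1}$ and the variance is at most $2v$.*

*Proof.* The weights $w_m=\mathcal I(K\ge m)/p_m$ form a martingale with $\operatorname Ew_m^2=1/p_m$. Summation by parts gives
$$\hat\mu_*-\mu_*=\xi_{-1}+\sum_{m\ge0}w_m\xi_m+\sum_{m\ge1}(w_m-w_{m-1})R_m .$$
The terms are centered and orthogonal, and their second moments sum to at most $v$. With the cut-off, both sums end at $m_1$ and the term $-w_{m_1}R_{m_1+1}$ is added. ∎

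In the usual construction, level $m$ applies the maximum to means of $4^m$ observations. The increment then has variance of order $4^{-m}$ at each of the $L\approx\log_2(1/\Delta)$ levels that do not resolve a gap $\Delta$. Variance times cost is at least of order $\sum_{m\le L}4^{-m}/p_m\cdot\sum_{m\le L}4^mp_m\ge L^2$, whatever the $p_m$. To do better, we make most increments exactly zero.

## 3. A Sequential Testing-based Estimator

### 3.1. Selection and Testing

For $\varepsilon\le\sigma$, an *$(\varepsilon,\delta)$-comparison* estimates $\mu_i-\mu_j$ to within $\varepsilon$ with probability at least $1-\delta$. A median of means does this with $C\sigma^2\varepsilon^{-2}\log(2/\delta)$ draws. Every subroutine below uses new data. Define
$$\psi(x,\varepsilon)=\varepsilon^{-2}f\Big(\frac{x_+\wedge\sigma}{\varepsilon}\Big),\qquad f(y)=\frac{\log(2+y)}{(1+y)^2}.$$
The function $f$ is decreasing, and halving either argument of $\psi$ multiplies it by at most 4.

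The first subroutine is a variant of exponential-gap elimination (Karnin et al., 2013).

**Lemma 2.** *Let $B$ be a nonempty set of indices with best index $i_B$ and best mean $\mu_B$, and let $\varepsilon\le\sigma$. There is a procedure $\mathrm{Select}(B,\varepsilon)$ that returns $J\in B$ with $\operatorname E(\mu_B-\mu_J)^2\le\varepsilon^2$. Its expected number of draws is at most $C\sigma^2\sum_{i\in B\setminus\{i_B\}}\psi(\mu_B-\mu_i,\varepsilon)$.*

*Proof.* Consider first a knockout tournament with accuracy $a\le\sigma$. Its matches in round $r\ge0$ compare means of $\lceil C\sigma^2a^{-2}(3/2)^r\rceil$ draws. In each round, the best remaining mean drops by at most the estimation error in its own match. The total drop thus has $L^2$-norm at most $a$. The cost is at most $C\sigma^2a^{-2}$ times the number of entrants.

Let $\varepsilon_j=2^{j-1}\varepsilon$. Run phases $j$ downwards, from the largest $j$ with $\varepsilon_j\le\sigma$ to $j=0$, and stop as soon as only one index is active. In phase $j$, hold a tournament with accuracy $\varepsilon_j$ among the active indices. If $j=0$, return the winner. Otherwise, make an $(\varepsilon_j,64^{-j})$-comparison of each other index with the winner, and discard the index if the estimated difference is below $-\varepsilon_j$.

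Given the winner, the best active index is discarded with probability at most $64^{-j}$, and the winner stays active. The drop of the best active mean in phase $j\ge1$ therefore has $L^2$-norm at most $8^{-j}\varepsilon_j=4^{-j}\varepsilon/2$. Summing, and adding $\varepsilon/2$ for phase 0, proves the first claim.

Phase $j$ costs at most $C\sigma^2(j+1)\varepsilon_j^{-2}$ per active index other than $i_B$. Fix such an index $i$ and put $x=(\mu_B-\mu_i)\wedge\sigma$. If $x<32\varepsilon$, summing over all phases gives the claimed bound.

Otherwise, let $j_i$ be the largest $j$ with $\varepsilon_j\le x/32$. Suppose that $1\le j\le j_i$ and that the drop before phase $j$ is at most $x/2$. By Chebyshev's inequality, the winner's mean is at least $\mu_i+x/4$ with probability at least $63/64$. Hence $i$ survives the phase with probability at most $1/32$. Applying Chebyshev's inequality to the drop as well, we get for $j<j_i$
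$$\mathbb P(i\text{ is active in phase }j)\le32^{j-j_i}+16^{-j}\varepsilon^2/x^2 .$$
Summing over all phases gives $C\sigma^2(j_i+1)x^{-2}\le C\sigma^2\psi(x,\varepsilon)$. ∎

The second subroutine, $\mathrm{Test}(J,I,\varepsilon,m)$, is a one-sided sequential two-sample test. For $r=1,\dots,\lceil\log_2(m+2)\rceil$, it makes an $(\varepsilon/4,2^{-8-r})$-comparison of $J$ with $I$. It stops at the first estimate of $\mu_J-\mu_I$ below $3\varepsilon/4$. If there is none, $J$ *wins*. The definition gives three properties.

- **(T1)** If $\mu_J-\mu_I\ge\varepsilon$, then $J$ wins with probability at least $1-2^{-8}$.
- **(T2)** If $\mu_J-\mu_I<\varepsilon/2$, each round is passed with probability below $1/4$. So $J$ wins with probability at most $(m+1)^{-2}$, and the expected cost is at most $C\sigma^2\varepsilon^{-2}$.
- **(T3)** The cost never exceeds $C\sigma^2\varepsilon^{-2}\log^2(m+2)$.

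### 3.2. Sequential Testing Estimator

We measure observations in units of $\sqrt{V/C_0}$, where $C_0\ge1$ is a universal constant fixed in Appendix A. In these units $\sigma\ge1$. Let $m_1$ be the least $m\ge0$ with $10\cdot2^{-m}\le b$, so that $m_1=\infty$ if $b=0$.

> **Algorithm 1: STE**
>
> 1. Draw independent labels $h_i\in\{0,1,\dots\}$ with $\mathbb P(h_i\ge h)=16^{-h}$, and put $A_h=\{i:h_i\ge h\}$. Draw $K$ with $\mathbb P(K\ge m)=4^{-m}$.
> 2. Set the incumbent $I\leftarrow\mathrm{Select}(A_0,1)$. Let $\hat\mu_*$ be the mean of $\lceil\sigma^2\rceil$ new draws of $X_I$.
> 3. For each stage $m=0,\dots,K\wedge m_1$, and within it each depth $h=0,\dots,\max_ih_i$:
>    - Set $\varepsilon=2^{-m-h}$ and $J\leftarrow\mathrm{Select}(A_h\cup\{I\},\varepsilon)$.
>    - If $J\ne I$ and $J$ wins $\mathrm{Test}(J,I,\varepsilon,m)$, make a *switch*. That is, compute means $\bar X_J,\bar X_I$ of $\lceil\sigma^2\varepsilon^{-2}\rceil$ new draws each, add $4^m(\bar X_J-\bar X_I)$ to $\hat\mu_*$, and set $I\leftarrow J$.
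> 4. Return $\hat\mu_*$.

Step 2 is a Double Estimator, and Step 3 estimates its shortfall. Because of the tests, a stage contributes nothing unless a significantly better variable has been found.

The labels prevent the variance from growing with $M$. When many variables beat the incumbent, a small set $A_h$ contains one of them. Small sets can be searched at high precision, so this improvement is found at an early stage, while the weight $4^m$ is still small.

**Theorem 1.** *For all distributions with variances at most $\sigma^2$, the STE stops almost surely and satisfies*
$$-b\le\operatorname{Bias}(\hat\mu_*)\le0,\qquad\operatorname{Var}(\hat\mu_*)\le V,$$
$$\operatorname EN\le C\sigma^2\Big[\frac1V+\sum_{i\ne i^*}\Psi\big(V,(\Delta_i\vee b)\wedge\sigma\big)\Big].$$

*Proof.* See Appendix A. ∎

## 4. On the Role of the Gaps

### 4.1. A Lower Bound for Every Instance

Put $c_\star=\sqrt{2/(\pi e)}\approx0.484$. The next lemma shows that reproducing a kink costs a fixed amount of data at every scale.

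**Lemma 3.** *Let a sequential procedure draw $N$ observations from $\mathcal N(\theta,1)$, stop almost surely for every $\theta$, and report $Y$. Let $0<\theta_0<\theta_1$ with $\Lambda=\log(\theta_1/\theta_0)\ge1$, and let $\lambda>0$. Suppose that $\operatorname E_\theta Y^2\le v$ for $|\theta|\le\theta_1$, and that*
$$\tfrac12(\operatorname E_\theta Y+\operatorname E_{-\theta}Y)-\operatorname E_0Y\ge\lambda\theta\qquad\text{for }\theta\in[\theta_0,\theta_1].$$
*Then $\operatorname E_0N\ge c(\Lambda)\lambda^2\Lambda/v$, where $c(\cdot)$ is a universal positive increasing function with limit $2c_\star$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Every $(b,V)$-estimator on the Gaussian class satisfies, on every instance of that class,*
$$\operatorname EN\ge c\sigma^2/V\qquad\text{and}\qquad\operatorname EN_i\ge c\sigma^2\,\Psi(V,\Delta_i\vee b)\quad\text{for all }i\ne i^*.$$

*Proof.* Scale to $\sigma=1$, fix $i\ne i^*$, and put $\delta=\Delta_i\vee b$. Replace $\mu_i$ by $\mu_i+\theta$, and regard the draws of the other variables as internal randomness. Then $Y=\hat\mu_*-\mu_*$ estimates $(\theta-\Delta_i)_+$ with bias at most $b$.

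If $0<\delta\le\sqrt V/20$, Lemma 3 applies with $\theta_0=10\delta$, $\theta_1=2\sqrt V$, $\lambda=1/4$ and $v=10V$. It gives the claim. If $\delta=0$, it applies with every small $\theta_0$, so $\operatorname EN_i=\infty$.

If $\delta>\sqrt V/20$, take $\theta=\Delta_i+200\delta$ and $q=V/(99\delta)^2<1/20$. By Chebyshev's inequality, the event $\{Y>100\delta\}$ has probability at most $q$ at $0$ and at least $1-q$ at $\theta$. By Wald's identity, the Kullback–Leibler divergence between the two experiments is $\theta^2\operatorname EN_i/2$. Data processing bounds it below by $(1-2q)\log\frac{1-q}q$. Hence $\operatorname EN_i\ge c\delta^{-2}\log(1/q)\ge c\Psi(V,\delta)$.

The same argument, with all means shifted by $10\sqrt V$, gives $\operatorname EN\ge c/V$. ∎

Theorems 1 and 2 match on every Gaussian instance with gaps at most $\sigma$. Taking the worst case over the gaps gives the price of a prescribed bias.

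**Corollary 1.** *For $b>0$, the least worst-case expected sample size of a $(b,V)$-estimator is of order $M(\sigma^2/V)\log(2V/b^2)$. This holds on the Gaussian class and on the class of all distributions with variances at most $\sigma^2$.*

### 4.2. Two Gaussian Variables

**Theorem 3.** *Let $M=2$ and $\Delta=|\mu_1-\mu_2|$. Every $(0,V)$-estimator on the Gaussian class satisfies*
$$\liminf_{\Delta\to0}\frac{V\operatorname EN}{\sigma^2\log(V/\Delta^2)}\ge\sqrt{\frac2{\pi e}}.$$
*For every $\eta>0$, there is such an estimator for which the limit superior is at most $\sqrt{2/(\pi e)}+\eta$.*

*Proof.* Let $\sigma=1$ and consider the means $\bar\mu\pm(\Delta/2+\theta)$. A draw of either variable is equivalent to a draw from $\mathcal N(\theta,1)$, and $Y=\hat\mu_*-\bar\mu$ is unbiased for $|\Delta/2+\theta|$. Apply Lemma 3 with $\theta_0=\Delta/\eta$, $\theta_1=\eta\sqrt V$, $\lambda=1-\eta$ and $v=(1+4\eta^2)V$. Letting $\Delta\to0$ and then $\eta\to0$ proves the lower bound. The estimator is constructed in Appendix C. ∎

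### 4.3. Discussion

At an exact tie, the unbiased STE keeps its variance bound and stops almost surely, but its expected sample size is infinite. Theorem 2 shows that this cannot be avoided. Corollary 1 shows that allowing a bias $b$ brings the cost down to order $\log(1/b)$.

The estimator of Appendix C abandons its main sample as soon as the two sample means are within one standard error of each other. With known variances, this is the event on which the $T$-Estimator with $\alpha=\Phi(-1)$ averages them. The same boundary appears in the proof of the lower bound.

## 5. Application to Reinforcement Learning

Consider a Markov decision process with $S$ states, $A\ge2$ actions, known rewards in $[0,1]$, and discount factor $\gamma<1$. Put $H=1/(1-\gamma)$. A simulator supplies independent transitions from any state-action pair. Let $\Delta$ be the smallest difference, over the states, between the best and second-best entries of $Q^*$.

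We use the following result of Azar et al. (2013) and Agarwal et al. (2020). For $\varepsilon<1$, build an empirical model from $CH^3\varepsilon^{-2}\log(2SAH/\delta)$ transitions per pair. With probability at least $1-\delta$, its optimal action-values $\tilde Q$ and their greedy policy $\pi$ satisfy $\|\tilde Q-Q^*\|_\infty\le\varepsilon$ and $\|Q^\pi-Q^*\|_\infty\le\varepsilon$.

**Theorem 4.** *For $V\le1$, there is a procedure that stops almost surely and returns a table with $\operatorname E\hat Q(s,a)=Q^*(s,a)$ and $\operatorname{Var}\hat Q(s,a)\le V$ for all $(s,a)$. It does not know $\Delta$, and its expected number of transitions is at most*
$$C\,\frac{SAH^3}V\log^4\frac{2SAH}{\Delta\wedge\sqrt V}.$$

*Proof.* Let $\varepsilon_j=c\sqrt V2^{-j}$ and $\delta_m=(\varepsilon_0/H)^216^{-m}$. To compute a policy $\pi_m$, build models for $j=0,\dots,m$, each with accuracy $\varepsilon_j$ and failure probability $\delta_m/(m+1)$. Stop early if, in every state, the best entry of $\tilde Q$ leads by more than $2\varepsilon_j$. Return the last greedy policy.

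Suppose that no model fails. Then an early stop returns the unique optimal policy. Such a stop occurs no later than the first index $j_\Delta$ with $4\varepsilon_{j_\Delta}<\Delta$, provided $j_\Delta\le m$. In all cases the error is at most $\varepsilon_m$. Including failures, $\operatorname E\|Q^*-Q^{\pi_m}\|_\infty^2\le2\varepsilon_m^2$.

The reward sum of a roll-out whose length is geometric with mean $H$ is unbiased for $Q^\pi(s,a)$, with second moment at most $2H^2$. Estimate $Q^{\pi_0}$ from $\lceil H^2/\varepsilon_0^2\rceil$ roll-outs per pair. Estimate $Q^{\pi_{m+1}}-Q^{\pi_m}$ by zero if the policies agree, and otherwise from $\lceil H^2/\varepsilon_m^2\rceil$ roll-outs per pair and policy. Apply Lemma 1 to each entry, with $p_m=(m+1)^24^{-m}$. The result is unbiased, with variance at most $C\sum_m\varepsilon_m^2/p_m\le V$ for small $c$.

Put $\iota=\log(2SAH/\varepsilon_0)$. For $m\ge j_\Delta$, consecutive policies agree unless a model fails. The expected cost of stage $m$ is therefore at most $CSAH^3V^{-1}4^{m\wedge j_\Delta}(m+\iota)$. Weighting by $p_m$ and summing gives $CSAH^3V^{-1}(j_\Delta+1)^3(j_\Delta+\iota)$. ∎

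The factor $SAH^3/V$ is, up to logarithms, the minimax sample size for estimating $Q^*$ to accuracy $\sqrt V$ with no constraint on the bias (Azar et al., 2013).

## 6. Related Works

Doss and Sethuraman (1989) and Hirano and Porter (2012) showed that driving the bias to zero in a fixed experiment can force the variance to diverge. Nguyen et al. (2024) gave instance-dependent error bounds for an estimator that averages the leading sample means. Viakhirev et al. (2026) found sharp worst-case constants for the bias of the maximum and cross-validation estimators. Shi and Barber (2026) construct confidence intervals that adapt to the number of plausible winners. These works take the sample as given.

It is known that random sample sizes can yield unbiased estimators of non-smooth functions, for example through Bernoulli factories (Keane and O'Brien, 1994). Blanchet and Glynn (2015) developed randomized multilevel estimators for smooth functions of means. Giles and Goda (2019) and Zhou et al. (2023) treat maxima by multilevel methods, under assumptions that make near-ties rare. Theorem 4 combines this approach with known minimax results. To our knowledge, the optimal cost under a uniform variance bound, the matching lower bound, and the sharp constant are new.

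Lemma 2 builds on Even-Dar et al. (2006) and Karnin et al. (2013). Searching random subsets of several sizes appears in Katz-Samuels and Jamieson (2020). Square-root boundaries for Brownian motion were studied by Breiman (1967) and Shepp (1967). Lerche (1986) proved a different optimality property of repeated significance tests.

## 7. Conclusion

Maximization bias can be removed exactly, under a prescribed variance bound, at a cost that is only logarithmic in the inverse gaps. Two-sample testing attains the optimal cost up to a constant for any number of variables, and approaches the optimal constant for two.

Our results are theoretical. They require a known variance bound and new draws on demand, and we have not optimized the constants of Algorithm 1. The sharp constant for $M\ge3$ and the optimal power of the logarithm in Theorem 4 remain open.

## References

- Agarwal, A., Kakade, S., Yang, L.F., 2020. Model-based reinforcement learning with a generative model is minimax optimal. COLT.
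- Azar, M.G., Munos, R., Kappen, H.J., 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Mach. Learn. 91.
- Blanchet, J., Glynn, P., 2015. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference.
- Blumenthal, S., Cohen, A., 1968. Estimation of the larger of two normal means. J. Amer. Statist. Assoc. 63.
- Breiman, L., 1967. First exit times from a square root boundary. Fifth Berkeley Symposium.
- D'Eramo, C., Restelli, M., Nuara, A., 2016. Estimating maximum expected value through Gaussian approximation. ICML.
- Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. Ann. Statist. 17.
- Even-Dar, E., Mannor, S., Mansour, Y., 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7.
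- Giles, M.B., Goda, T., 2019. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. Stat. Comput. 29.
- van Hasselt, H., 2010. Double Q-learning. NeurIPS.
- Hirano, K., Porter, J., 2012. Impossibility results for nondifferentiable functionals. Econometrica 80.
- Karnin, Z., Koren, T., Somekh, O., 2013. Almost optimal exploration in multi-armed bandits. ICML.
- Katz-Samuels, J., Jamieson, K., 2020. The true sample complexity of identifying good arms. AISTATS.
- Keane, M., O'Brien, G., 1994. A Bernoulli factory. ACM TOMACS 4.
- Lan, Q., Pan, Y., Fyshe, A., White, M., 2020. Maxmin Q-learning: controlling the estimation bias of Q-learning. ICLR.
- Lerche, H.R., 1986. An optimal property of the repeated significance test. PNAS 83.
- McLeish, D., 2011. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl. 17.
- Nguyen, T.N., Barrett, J., Jun, K.-S., 2024. HAVER: instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. arXiv:2411.00405.
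- Rhee, C.-H., Glynn, P., 2015. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63.
- Shepp, L.A., 1967. A first passage problem for the Wiener process. Ann. Math. Statist. 38.
- Shi, K., Barber, R.F., 2026. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
- Viakhirev, I., Borodin, K., Mkrtchian, G., 2026. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948.
- Waltz, M., Okhrin, O., 2022. Addressing maximization bias in reinforcement learning with two-sample testing. arXiv:2201.08078.
- Zhou, Z., Wang, G., Blanchet, J., Glynn, P., 2023. Unbiased optimal stopping via the MUSE. Stochastic Process. Appl. 166.

## Appendix A. Proof of Theorem 1

The algorithm stops almost surely, since $K$ and the labels are finite. For the analysis, let it run through all stages. Write $\operatorname E'$ for expectation given the labels.

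Let $R_m$ be the incumbent's gap at the start of stage $m$, and let $U_m$ be the sum of all increases of that gap during the stage. Throughout the stage, the gap is at most $\tilde R_m=R_m+U_m$. Put
$$y_m=4^m\operatorname E'R_m^2,\qquad g_h=\min_{i\in A_h}\Delta_i,\qquad\phi_m=\min_{h:A_h\ne\emptyset}\big(g_h+2^{1-m-h}\big)\le2^{1-m}.$$

**Step 1: one stage.** Let $\|\cdot\|$ denote the $L^2$-norm given everything before stage $m$. The incumbent takes part in each selection. By Lemma 2 and (T2), the increase at depth $h$ therefore has norm at most $2^{-m-h}/(m+1)$. Hence $\|U_m\|\le2^{1-m}/(m+1)$.

Consider the depth $h$ that attains $\phi_m$. There $\Delta_J\le g_h+e$, where the selection error $e$ has $\|e\|\le\varepsilon$. Call it a *miss* if $\mu_J-\mu_I\ge\varepsilon$ and $J$ does not win. By (T1), a miss has probability at most $2^{-8}$. Without a miss, the gap after this depth is at most $\Delta_J+\varepsilon$. Thus
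$$R_{m+1}\le g_h+e+\varepsilon+R_m\mathcal I(\text{miss})+U_m.$$
Since also $R_{m+1}\le R_m+U_m$, we obtain
$$\|R_{m+1}\|\le\min\{R_m,\ \phi_m+R_m/16\}+\frac{2^{1-m}}{m+1}.\tag{A.1}$$
In particular $\sqrt{y_{m+1}}\le8+\sqrt{y_m}/8$. As $y_0\le1$, it follows that $y_m\le100$ for all $m$.

**Step 2: summing over stages.** Fix $n$. Let $\mathcal Y=\sum_{m\le n}y_m$, and let $\mathcal W=\operatorname E'\sum4^{-h}$, where the sum runs over all switches $(m,h)$ with $m<n$.

A switch with $\mu_J-\mu_I<\varepsilon/2$ has probability at most $(m+1)^{-2}$ at each depth. Any other switch requires $2^{-h}\le2^{m+1}\tilde R_m$. Summing the geometric series in $h$ gives
$$\mathcal W\le C+C\sum_{m<n}4^m\operatorname E'\tilde R_m^2\le C(1+\mathcal Y).\tag{A.2}$$

Call stage $m$ *quiet* if $R_m\le16\phi_m$. In any other stage, the minimum in (A.1) is at most $R_m/8$. Squaring (A.1) yields
$$y_{m+1}\le\frac{y_m}8+8\operatorname E'\big[4^mR_m^2\,\mathcal I(m\text{ quiet})\big]+\frac{32}{(m+1)^2}.\tag{A.3}$$

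For $\ell\in\mathbb Z$, let *shell* $\ell$ consist of the indices with $\Delta_i\in(2^{-\ell-1},2^{-\ell}]$. Define
$$H_\ell=\max\{h_i:\Delta_i\le2^{-\ell-6}\},$$
which is nonincreasing in $\ell$. We have $\phi_m\le2^{-\ell-6}+2^{1-m-H_\ell}$. So a quiet stage that starts with the incumbent in shell $\ell$ has $2^{m-\ell}\le2^{7-H_\ell}$. The sum of $4^mR_m^2$ over all such stages is therefore at most $C4^{-H_\ell}$. Summing (A.3) gives
$$\mathcal Y\le C+C\operatorname E'\sum_{\ell\text{ visited}}4^{-H_\ell},$$
where the sum is over the shells that the incumbent visits before stage $n$.

Let $k$ be a positive integer. Call shell $\ell$ *marked* if it contains an index with label at least $H_\ell-k$. Put $\Gamma=\sum_{\ell\text{ marked}}4^{-H_\ell}$, which is a function of the labels.

An unmarked visited shell is either the initial one or was entered by a switch at a depth $h<H_\ell-k$. Distinct shells are entered by distinct switches. Consequently,
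$$\mathcal Y\le C(1+\Gamma+4^{-k}\mathcal W),$$
with $C$ independent of $k$. Fix a universal $k$ so large that, by (A.2), the last term contributes at most $(1+\mathcal Y)/2$. Since $\mathcal Y$ is finite, we can rearrange and let $n\to\infty$. This gives
$$\mathcal W+\sum_{m\ge0}4^m\operatorname E'\tilde R_m^2\le C(1+\Gamma).\tag{A.4}$$

**Step 3: the marked shells.** List the indices by increasing gap. For $d\ge0$, let $n_d$ count the indices with label at least $d-k$ that precede the first index with label above $d$. If no label is above $d$, count over the whole list. A label that is at least $d-k$ exceeds $d$ with probability at least $16^{-k-1}$, so $\operatorname En_d\le16^{k+1}$.

Consider the marked shells with $H_\ell=d$. By monotonicity, at most six of them have $H_{\ell-6}\ne d$. For each of the others, all indices with gap at most $2^{-\ell}$ have labels at most $d$. Such a shell therefore contains an index counted by $n_d$. Hence
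$$\operatorname E\Gamma\le\sum_{d\ge0}4^{-d}(6+\operatorname En_d)\le C.$$

**Step 4: bias and variance.** The draws that enter $\hat\mu_*$ are not used in any decision, so Lemma 1 applies with $p_m=4^{-m}$. The error added by a switch at $(m,h)$ has variance at most $2\cdot4^{-m-h}$. By (A.4) and Step 3,
$$v\le1+2\operatorname E\mathcal W+\sum_m\operatorname Ey_m\le C.$$
Take $C_0$ to be twice this constant. In our units $V=C_0$, so the variance is at most $V$. The bias is zero if $b=0$. Otherwise it equals $-\operatorname ER_{m_1+1}$, which lies in $[-b,0]$ by Step 1.

**Step 5: sample size.** Stage $m$ is executed with probability at most $4^{-m}$, independently of the run. Given the past, the selection at $(m,h)$ has expected cost at most
$$C\sigma^2\sum_{i\in A_h\setminus\{I\}}\psi(\mu_I-\mu_i,\varepsilon).\tag{A.5}$$
This follows from Lemma 2: if $I$ is not the best entrant, the term of the best entrant in (A.5) pays for $I$. Chebyshev's inequality gives $\mathbb P(J=i)\le C\varepsilon^2\psi(\mu_I-\mu_i,\varepsilon)$. So (A.5) also covers the draws made at a switch and the tests with $\mu_J-\mu_I<\varepsilon/2$.

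Put $\delta_i=\Delta_i$ for $i\ne i^*$, and $\delta_{i^*}=\min_{i\ne i^*}\Delta_i$. For $i\ne I$,
$$\psi(\mu_I-\mu_i,\varepsilon)\le4\psi(\delta_i,\varepsilon)+\varepsilon^{-2}\mathcal I(\tilde R_m\ge\delta_i/2).$$
By Step 1, $\operatorname E'\tilde R_m^2\le C4^{-m}$. The right side therefore has $\operatorname E'$-mean at most $C4^h\psi(\delta_i,2^{-m})$. Since $\mathbb P(i\in A_h)=16^{-h}$, index $i$ is charged in total at most
$$C\sigma^2\sum_{m\le m_1}f\big(2^m(\delta_i\wedge\sigma)\big)\le C\sigma^2\,\Psi\big(1,(\delta_i\vee b)\wedge\sigma\big).\tag{A.6}$$

It remains to count the tests in which the challenger $i$ has $\mu_i-\mu_I\ge\varepsilon/2$. Such a test requires $\tilde R_m\ge\delta_i\vee(\varepsilon/2)$. Let $p_{m,h}$ be the probability of this event given the labels. By (T3), the charge to $i$ is at most
$$C\sigma^2\sum_h4^h\operatorname E\Big[\mathcal I(h_i\ge h)\sum_{m\le m_1}p_{m,h}\log^2(m+2)\Big].$$
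Let $L$ be the least integer $m\ge0$ with $2^{-m}\le\delta_i^2$ or $m>m_1$. We may assume $L<\infty$, since otherwise the claimed bound is infinite.

As $p_{m,h}\le C4^{-m}\delta_i^{-2}$, the terms with $m\ge L$ contribute at most $C\sigma^2(1\wedge\delta_i^{-2})$. For the other terms, (A.4) gives
$$\sum_{m<L}p_{m,h}\le\min\{L,\ C4^h(1+\Gamma)\}\le CL^{3/4}4^{h/4}(1+\Gamma)^{1/4}.$$
By Hölder's inequality, $\operatorname E[\mathcal I(h_i\ge h)(1+\Gamma)^{1/4}]\le C8^{-h}$. These terms thus contribute at most
$$C\sigma^2L^{3/4}\log^2(L+2)\sum_h4^{5h/4}8^{-h}\le C\sigma^2L.$$
Both contributions are bounded by the right side of (A.6).

The initial selection is covered by the terms $m=0$ of (A.6), and the initial evaluation uses $\lceil\sigma^2\rceil$ draws. The bound for $i^*$ repeats that of a second-best index. Finally, $\Psi(1,\cdot)\le C_0\Psi(C_0,\cdot)$. Summing over $i$ and restoring the units proves the theorem. ∎

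## Appendix B. Proof of Lemma 3

Work under $\theta=0$, and interpolate the partial sums of the observations by a Brownian motion $W$. Then $N$ is a stopping time for $W$ together with the internal randomness. Let $Z_\theta=e^{-\theta^2N/2}\cosh(\theta W_N)$, the average of the likelihood ratios at $\pm\theta$. Put
$$D=\int_{\theta_0}^{\theta_1}(Z_\theta-1)\frac{d\theta}{\theta^2},\qquad B=\sqrt\Lambda+\int_{\theta_0}^{\theta_1}Z_\theta\frac{d\theta}\theta .$$
The assumptions give $\operatorname E(YD)\ge\lambda\Lambda$ and $\operatorname E(Y^2B)\le v(\Lambda+\sqrt\Lambda)$. By the Cauchy–Schwarz inequality,
$$\lambda^2\Lambda^2\le v(\Lambda+\sqrt\Lambda)\operatorname E(D^2/B).\tag{B.1}$$

**A pointwise bound.** If $N=0$, then $D=0$. Otherwise put $z=|W_N|/\sqrt N$ and substitute $s=\theta\sqrt N$, so that $Z=e^{-s^2/2}\cosh(sz)$. For $s\le1$ we have $|Z-1|\le s^2e^z$. For $s\ge1$ we use $|Z-1|\le Z+1$ and the Cauchy–Schwarz inequality. This gives
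$$\frac{|D|}{\sqrt N}\le2e^z+\sqrt{BF(z)},\qquad F(z)=\int_1^\infty e^{-s^2/2}\cosh(sz)\frac{ds}{s^3}.$$
Since $B\ge1$, we get $D^2/B\le N\big(2e^z+\sqrt{F(z)}\big)^2$. By Laplace's method, $F(z)\sim\sqrt{\pi/2}\,z^{-3}e^{z^2/2}$ as $z\to\infty$.

For $z\le z_0$, the integral $\int_0^\infty|Z-1|s^{-2}ds$ is bounded. In that range we therefore also have $D^2/B\le C(z_0)N/\sqrt\Lambda$.

**A comparison function.** Let $G=0$ on $[0,1]$, and for $z>1$ put
$$G(z)=2(z^2-1)\int_1^z\frac{e^{(y^2-1)/2}-y}{(y^2-1)^2}\,dy .$$
The integrand is positive and tends to $1/4$ at $y=1$. So $G$ is continuously differentiable, positive for $z>1$, and $G(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}$. For $z>1$, the definition gives
$$e^{-z^2/2}\big[(z^2-1)G'-2zG\big]=2\big(e^{-1/2}-ze^{-z^2/2}\big).$$
Differentiating shows that $\frac12G''-\frac z2G'+G=1$ there.

Hence $u(t,x)=tG(|x|/\sqrt t)$ is nonnegative and satisfies
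$$\partial_tu+\tfrac12\partial_x^2u=\mathcal I(|x|>\sqrt t)\le1$$
almost everywhere. Its derivative in $x$ is locally Lipschitz for $t>0$. Itô's formula, localization and Fatou's lemma give, for $0<t<1$,
$$\operatorname E\big[u(N,W_N)\mathcal I(N\ge1)\big]\le t\operatorname EG(|W_1|)+\operatorname EN .$$
The asymptotics of $G$ show that $\operatorname EG(|W_1|)<\infty$. Letting $t\to0$ yields $\operatorname E[NG(z)]\le\operatorname EN$.

**Conclusion.** For $z_0\ge2$, let $a(z_0)=\sup_{z\ge z_0}\big(2e^z+\sqrt{F(z)}\big)^2/G(z)$. This is finite, and it decreases to $\frac12\sqrt{\pi e/2}=1/(2c_\star)$ as $z_0\to\infty$. We have shown that
$$\operatorname E(D^2/B)\le\big[a(z_0)+C(z_0)\Lambda^{-1/2}\big]\operatorname EN.$$
By (B.1), the lemma holds with
$$c(\Lambda)=\sup_{z_0\ge2}\Big[(1+\Lambda^{-1/2})\big(a(z_0)+C(z_0)\Lambda^{-1/2}\big)\Big]^{-1}.\qquad∎$$

## Appendix C. The Estimator of Theorem 3

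Let $\sigma=1$ and write $\mu_*=\bar\mu+|\theta|$ with $\theta=(\mu_1-\mu_2)/2$. The average $\bar\mu$ has an unbiased estimate of arbitrarily small variance, at a cost independent of $\theta$.

After $t$ draws split equally between the variables, half the difference of the sample means is $\mathcal N(\theta,1/t)$. Interpolating with Brownian bridges, we can observe a path $x(t)=\theta+W_t/t$ up to any real time $t$ with at most $t+2$ draws. The two-sample statistic is $\sqrt t\,x(t)$.

Fix $\eta<1/4$. By Brownian scaling, it suffices to estimate $|\theta|$ without bias, with variance at most $1+C\eta$ for all $\theta$. The estimator must use expected time $(c_\star+o(1))\log\theta^{-2}$ as $\theta\to0$, and a bounded expected number of paths.

**Decomposition.** Let $\ell_0$ be large, depending on $\eta$. For $\ell\ge\ell_0$, put
$$t_\ell=4^\ell\sqrt\ell,\qquad x_\ell=x(t_\ell),\qquad s_\ell=\operatorname{sign}(x_\ell)\,\mathcal I(|x_\ell|>2^{-\ell}).$$
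Call $2^{-\ell-2}\le|x_\ell|\le2^{-\ell}$ the *window*. Split $s_{\ell+1}-s_\ell=P_\ell+P'_\ell$, where $P_\ell$ is the part on which $x_\ell$ is in the window. Note that $|P_\ell|\le1$. Since $\theta\operatorname Es_\ell\to|\theta|$,
$$|\theta|=\theta\operatorname Es_{\ell_0}+\sum_\ell\theta\operatorname EP'_\ell+\sum_\ell\theta\operatorname EP_\ell .\tag{C.1}$$

Let $\mathcal G_\ell$ be the event that $x_\ell$ and $x_{\ell+1}$ are both within $\eta2^{-\ell-2}$ of $\theta$. On $\mathcal G_\ell$ we have $P'_\ell=0$, because $P'_\ell\ne0$ requires $|x_{\ell+1}-x_\ell|\ge2^{-\ell-2}$. Gaussian tail bounds give
$$\mathbb P(s_{\ell+1}\ne s_\ell,\ \mathcal G_\ell^c)\le C\exp\big[-c\eta^2\sqrt\ell\,(1+4^\ell\theta^2)\big].\tag{C.2}$$
For $|\theta|\le2^{1-\ell}$, this follows by bounding $\mathbb P(\mathcal G_\ell^c)$. For larger $|\theta|$, the event $s_{\ell+1}\ne s_\ell$ requires an error of at least $|\theta|/2$.

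We estimate the three parts of (C.1) from independent data. Below, $\hat\theta_\ell$ always denotes a new $\mathcal N(\theta,1/t_\ell)$ observation.

**The first two parts.** The first part is estimated by $\hat\theta_{\ell_0}s_{\ell_0}$. Its variance is at most $1/t_{\ell_0}+4\theta^2\,\mathbb P(s_{\ell_0}\ne\operatorname{sign}\theta)\le C4^{-\ell_0}$.

For the second part, select each $\ell$ independently with probability $4^{-\ell}\ell^{-2}$. For each selected $\ell$, generate a new path and add $4^\ell\ell^2\hat\theta_\ell P'_\ell$. Finitely many levels are selected, and the expected time is bounded. By (C.2), the variance is at most $\eta$ for all $\theta$ once $\ell_0$ is large.

**The main run.** Observe a path up to time $t_{\ell_0}$. If $|x_{\ell_0}|\le2^{-\ell_0}$, the run is kept alive with probability $(x_{\ell_0}^2-1/t_{\ell_0})_+$. Otherwise it dies. Afterwards it dies as soon as $\sqrt t\,|x(t)|\le1$, or at the first $t_j$ with $|x_j|>2^{-j}$.

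By time inversion, $\beta_u=x(1/u)$ is a Brownian motion started at $\theta$. By its Markov property, the probability of being alive at $t$, given the path from time $t$ on, is a known function $q_t(x(t))$ that does not depend on $\theta$.

The process $\beta_u^2-u$, stopped when it reaches zero, is a martingale. For $x^2>1/t$, start $\beta$ from $x$ at $u=1/t$, and let $\tilde{\mathbb P}$ be the law obtained by using the normalized martingale as a density. Then
$$q_t(x)=(x^2-1/t)_+\ \tilde{\mathbb P}\big(|\beta_{1/t_j}|\le2^{-j}\text{ for all }j\ge\ell_0\text{ with }t_j\le t\big).\tag{C.3}$$

Take $x>0$. By Girsanov's theorem, $\beta_u-\sqrt u$ is positive under $\tilde{\mathbb P}$, with drift at most $2\beta_u/(\beta_u^2-u)\le2/(\beta_u-\sqrt u)$. Since $y\mapsto2/y$ is decreasing, this process stays below the five-dimensional Bessel process with the same start and the same driving noise.

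Now let $t=t_\ell$, with $x$ in the window. For $j<\ell$ we have $x\le2^{-j-1}$ and $t_j^{-1/2}=2^{-j}j^{-1/4}$. The $j$-th condition in (C.3) therefore fails with probability at most $Ce^{-c\sqrt j}$. Also $1/t_\ell\le16x^2/\sqrt\ell$. For large $\ell_0$, and by symmetry in $x$,
$$q_{t_\ell}(x)\ge(1-\eta)x^2\qquad\text{in the window.}\tag{C.4}$$

Whenever the run is alive at $t_\ell$ with $x_\ell$ in the window, read the path up to $t_{\ell+1}$, even if the run dies meanwhile. Then add $\hat\theta_\ell P_\ell/q_{t_\ell}(x_\ell)$. By the definition of $q$, this term has mean $\theta\operatorname EP_\ell$.

**Variance.** At most one term is nonzero, since $P_\ell\ne0$ kills the run by time $t_{\ell+1}$. By (C.4), the second moment of the sum is at most
$$\frac1{1-\eta}\sum_\ell\operatorname E\Big[P_\ell^2\,\frac{\theta^2+1/t_\ell}{x_\ell^2}\Big].$$
By (C.2), the contributions of the events $\mathcal G_\ell^c$ total at most $\eta$ for large $\ell_0$. On $\mathcal G_\ell\cap\{P_\ell\ne0\}$, the fraction is at most $(1+\eta)^2+16/\sqrt{\ell_0}$.

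The events $\mathcal G_\ell\cap\{P_\ell\ne0\}$ are disjoint. Indeed, $P_\ell\ne0$ implies $P_{\ell+1}=0$. Moreover, the $\ell$-th event forces $2-\eta\le2^{\ell+2}|\theta|\le4+\eta$, which cannot hold at two levels that differ by two or more.

The second moment is thus at most $1+C\eta$. The series converges in $L^2$, so by (C.1) the complete estimator is unbiased.

**Cost.** For a standard Gaussian $Z$, we have $\operatorname E(Z^2-1)_+=2e^{-1/2}/\sqrt{2\pi}=c_\star$. By (C.3), for $t\ge t_{\ell_0}$,
$$\mathbb P(\text{alive at }t)\le\operatorname E\big(x(t)^2-1/t\big)_+\le\frac{c_\star}t+\frac{2|\theta|}{\sqrt t}+\theta^2 .$$
In particular, the run ends almost surely if $\theta=0$.

For $\theta\ne0$, let $\ell_\theta$ be the least $\ell\ge\ell_0$ with $2^{1-\ell}\le|\theta|$. As $\theta\to0$, we have $t_{\ell_\theta}=O\big(\theta^{-2}\sqrt{\log\theta^{-2}}\big)$. Integrating the last bound up to $t_{\ell_\theta}$ gives $(c_\star+o(1))\log\theta^{-2}$.

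For $\ell\ge\ell_\theta$, the run is alive at $t_\ell$ with probability at most $4^{-\ell}\,\mathbb P(|x_\ell|\le2^{-\ell})\le4^{-\ell}e^{-\sqrt\ell/2}$. All later times therefore contribute $O(1)$.

Finally, the extra observations triggered by the window at level $\ell$ take expected time at most $C\sqrt\ell\,\mathbb P(x_\ell\text{ in the window})$. This probability is at most $Ce^{-c\sqrt\ell}$, except at a bounded number of levels near $\ell_\theta$. The extra time is thus $O\big(\sqrt{\log\theta^{-2}}\big)$, which completes the proof. ∎
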